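# Adaptive Martingale Boosting without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio [LS08] gave a boosting algorithm that builds a branching program and has error at most $\exp(-\frac18\sum_t\gamma_t^2)$, where $\gamma_t$ is the advantage obtained at level $t$. Their proof recenters the walk of an example through the program and applies Azuma's inequality, in a form valid for a weakened notion of sub-martingale.

We give a self-contained proof of a few lines, which uses no martingale and no concentration inequality. It rests on one second-order estimate of the exponential function. The proof applies to the unmodified algorithm, improves $\frac18$ to $\frac16$, and shows that the minimum advantage at each level can be replaced by a weighted average.

## 1 Introduction

A boosting algorithm combines hypotheses that are weakly correlated with a target function into one accurate classifier. AdaBoost [FS97] combines them by a weighted vote. Another line of work [MM02, KS05, LS05] places them at the nodes of a branching program, which makes it possible to tolerate random classification noise [KS05, LS05]. This paper concerns the analysis of the adaptive booster of the second kind due to Long and Servedio [LS08]. We first recall their result and its proof.

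**Adaptive martingale boosting.** An example passing through the program of [LS08] walks on the real line and is classified by the sign of its final location. Its $t$-th step is scaled by the advantage $\gamma_t$ of level $t$, and is then randomly rounded to keep the program small. The main theorem of [LS08] (their Theorem 2) bounds the size of the program, and bounds the error after $T$ stages by

$$\exp\Big(-\frac18\sum_{t=0}^{T-1}\gamma_t^2\Big). \tag{1}$$

**The existing proof.** The only earlier proof of (1) that we know is the original one. It restricts to one class, subtracts the accumulated drift from the walk, checks a sub-martingale condition for the new process, bounds the increments of that process, and invokes Azuma's inequality [Azu67]. The usual statement of that inequality does not suffice. Paths merge in a branching program, so the drift is guaranteed given the current node, but not given the whole past. Long and Servedio therefore appeal to a version with a weaker hypothesis (see [Hay05]). The standard proof of this inequality in turn needs Hoeffding's bound on the moment generating function [Hoe63] and an optimization over its parameter.

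**Our contribution: a direct proof.** We replace all of these steps, including the cited inequality, by one calculation: level $t$ multiplies the expected exponential loss by at most

$$1-\frac{\gamma_t^2}{3}+\frac{\gamma_t^2}{6}.$$

This gives (1) with $\frac16$ in place of $\frac18$. It also covers all advantages $0<\gamma_t\le1$, whereas the increment estimate $\frac32\gamma_t+\gamma_t^2\le2\gamma_t$ in [LS08] needs $\gamma_t\le\frac12$. The size bound comes from the same count of grid points as in [LS08], with a small correction to its statement. The whole argument is the proof of Theorem 2 below. Sections 4.1 and 5 treat variants and are not needed for it.

**Our approach.** Give an example with label $y$ at location $\beta$ the weight $e^{-y\beta/3}$, as AdaBoost would. The booster never computes these weights. However, they are constant on the examples with a given node and a given label, and a two-sided weak learner has an advantage on every such set. So a whole level of the program acts as a single weak hypothesis for the weighted distribution, and the history of an example never enters. The first-order gain from a step and the second-order loss, rounding included, are both proportional to $\gamma_t^2$. This is why one fixed rate, $\frac13$, works at every level.

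The tools are classical. Tracking the exponential loss is the analysis of AdaBoost [FS97, SS99]. Expanding an exponential to second order in the presence of drift goes back at least to Hajek [Haj82], and exponential moments also underlie Azuma's inequality. Potential functions have been used for boosting viewed as a walk [Fre95, Sch01], and for other algorithms that build branching programs [MM02, MNW22]. What we add is the observation that AdaBoost's potential applies directly to the algorithm of [LS08].

## 2 Preliminaries

Fix a distribution $\mathcal D$ on a domain $X$ and a target $c:X\to\{-1,1\}$. We write $y=c(x)$ for the label of $x$. As in [LS08], advantages are taken to be known exactly, so sampling error plays no role.

**Definition 1** *A hypothesis $h:X\to[-1,1]$ has* two-sided advantage $\gamma$ *under a distribution $\mathcal D'$ if $\mathbf E_{x\sim\mathcal D'}[\,y\,h(x)\mid y=b\,]\ge\gamma$ for each label $b$ of positive probability.*

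Necessarily $\gamma\le1$. A node of the branching program is a pair $(\beta,t)$, consisting of a location $\beta\in\mathbb R$ and a level $t\ge0$. In the analysis the program is fixed, and probabilities refer to a draw $x\sim\mathcal D$ and to the coins used in routing it. We write $\beta_t$ for the location of $x$ at level $t$, and $\mathcal D_{\beta,t}$ for the distribution of $x$ given that it reaches $(\beta,t)$. Nodes reached with probability zero may be ignored.

## 3 The booster for a two-sided weak learner

Here is the algorithm of [LS08]. Every example starts at $\beta_0=0$. Stage $t=0,\dots,T-1$ has two parts.

**Weak training.** For each node $(\beta,t)$, call the weak learner on $\mathcal D_{\beta,t}$ to get a hypothesis $h_{\beta,t}$. Let $\gamma_t$ be the smallest two-sided advantage among these hypotheses. Writing $H_t=h_{\beta_t,t}(x)$ for the prediction that $x$ receives at level $t$, we have by definition

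$$\mathbf E[\,yH_t\mid\beta_t,y\,]\ge\gamma_t. \tag{2}$$

**Branching.** Write $\beta_t+\gamma_tH_t=(i+\rho)\gamma_t/2$ with $i\in\mathbb Z$ and $0\le\rho<1$. Using a fresh coin, set $\beta_{t+1}=(i+1)\gamma_t/2$ with probability $\rho$, and $\beta_{t+1}=i\gamma_t/2$ otherwise. This rounding is unbiased and moves a point by at most $\gamma_t/2$, so

$$\mathbf E[\,\beta_{t+1}-\beta_t\mid x,\beta_t\,]=\gamma_tH_t\qquad\text{and}\qquad|\beta_{t+1}-\beta_t|\le\tfrac32\gamma_t. \tag{3}$$

The final hypothesis is $h(x)=\operatorname{sgn}(\beta_T)$, with ties broken arbitrarily.

## 4 Proof of correctness

**Theorem 2** *Suppose the booster runs for $T\ge1$ stages with advantages $\gamma_0,\dots,\gamma_{T-1}>0$. Then*

$$\mathbf{Pr}[h(x)\ne c(x)]\le\prod_{t=0}^{T-1}\Big(1-\frac{\gamma_t^2}{6}\Big)\le\exp\Big(-\frac16\sum_{t=0}^{T-1}\gamma_t^2\Big). \tag{4}$$

*The number $M$ of calls to the weak learner (that is, of internal nodes) satisfies*

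$$M\le7T+6P,\qquad\text{where }P=\sum_{t=0}^{T-1}\frac1{\gamma_t}\sum_{j=0}^{t-1}\gamma_j.$$

**Proof:** Let $W_t=e^{-y\beta_t/3}$, so that $W_{t+1}=W_te^{-u}$ with $u=y(\beta_{t+1}-\beta_t)/3$. By (2) and (3),

$$\mathbf E[u\mid\beta_t,y]\ge\frac{\gamma_t^2}3\qquad\text{and}\qquad|u|\le\frac{\gamma_t}2\le\frac12.$$

Bounding the tail of the exponential series by a geometric series gives

$$e^{-u}\le1-u+\frac{u^2}{2}\Big(1+\frac14+\frac1{16}+\cdots\Big)=1-u+\frac23u^2\le1-u+\frac{\gamma_t^2}{6}. \tag{5}$$

Since $W_t$ is determined by $\beta_t$ and $y$, it follows that

$$\mathbf E[W_{t+1}\mid\beta_t,y]\le\Big(1-\frac{\gamma_t^2}3+\frac{\gamma_t^2}6\Big)W_t=\Big(1-\frac{\gamma_t^2}6\Big)W_t. \tag{6}$$

Taking expectations and starting from $W_0=1$, we get $\mathbf E[W_T]\le\prod_t(1-\gamma_t^2/6)$. A misclassified example has $W_T\ge1$, so (4) follows.

For the size, the locations at level $t+1$ are multiples of $\gamma_t/2$, and by (3) they have absolute value at most $\frac32\sum_{j\le t}\gamma_j$. Their number is therefore at most

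$$1+\frac6{\gamma_t}\sum_{j\le t}\gamma_j=7+\frac6{\gamma_t}\sum_{j<t}\gamma_j.$$

With the root, this makes at most $1+7T+6P$ nodes, of which at least one is a leaf. $\square$

**Remark.** The size bound is printed in [LS08] as $M\le O(1)\cdot P$. An additive term of order $T$ is needed in general. Every run has $M\ge T$, whereas $P=0$ if $T=1$, and $P<T/(K-1)$ if the advantages grow by a factor $K>1$ at each stage.

Nothing is lost by the correction. Because $M\ge T$, the printed bound can hold only when $T=O(P)$, and in that case Theorem 2 gives it. For example, if $T\ge2$ and the advantages are nonincreasing, then $P\ge T/2$ and $M\le20P$.

### 4.1 Freezing extreme nodes

Long and Servedio also show how to shrink the program. Given thresholds $A_1,A_2,\dots$, each node $(\beta,t)$ with $t\ge1$ and $|\beta|>A_t$ is *frozen*: it becomes a leaf labeled $\operatorname{sgn}(\beta)$. The minimum defining $\gamma_t$ is taken over unfrozen nodes. (If there are none, any $\gamma_t\in(0,1]$ will do.)

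Put $V_t=\sum_{s<t}\gamma_s^2$. Case (a) of the next theorem shows that a constant threshold suffices. Case (b) is the threshold used in Theorem 3 of [LS08].

**Theorem 3** *Let $0<\epsilon<1$, and run the booster with freezing for $T$ stages with positive advantages, using either*

$$\text{(a) }\ A_t=3\ln(2/\epsilon)\qquad\text{or}\qquad\text{(b) }\ A_t=\sqrt{8V_t\ln(4t^2/\epsilon)}.$$

*Then the error is at most $\epsilon/2+e^{-V_T/6}$, and the weak learner is called at most $5A_T\sum_{t=0}^{T-1}1/\gamma_t$ times.*

**Proof:** Let a frozen example keep its location at all later times. Let $L_t$ be the indicator that the example has not been frozen at any level up to and including $t$. Condition on $(\beta_t,y,L_t)$. If $L_t=1$ then (6) holds as before, and if $L_t=0$ then $W_{t+1}=W_t$. Since $L_{t+1}\le L_t$, induction gives

$$\mathbf E[L_TW_T]\le e^{-V_T/6}\qquad\text{and}\qquad\mathbf E[W_T]\le1.$$

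The first inequality bounds the probability of an error at an unfrozen node. It remains to show that errors at frozen nodes have probability at most $\epsilon/2$.

In case (a), such an error forces $W_T>2/\epsilon$, so the second inequality and Markov's inequality suffice.

In case (b) we follow the union bound of [LS08], writing out the standard tail estimate [Hoe63, Azu67]. The step $\Delta=y(\beta_{s+1}-\beta_s)$ has $|\Delta|\le2\gamma_s$ and has nonnegative mean given $(\beta_s,y,L_s)$. For $\lambda>0$, convexity gives

$$e^{-\lambda\Delta}\le\cosh(2\lambda\gamma_s)-\frac{\Delta}{2\gamma_s}\sinh(2\lambda\gamma_s).$$

So the conditional mean of $e^{-\lambda\Delta}$ is at most $\cosh(2\lambda\gamma_s)\le e^{2\lambda^2\gamma_s^2}$, and by induction $\mathbf E[e^{-\lambda y\beta_t}]\le e^{2\lambda^2V_t}$. Taking $\lambda=A_t/(4V_t)$,

$$\mathbf{Pr}[y\beta_t<-A_t]\le e^{2\lambda^2V_t-\lambda A_t}=e^{-A_t^2/(8V_t)}=\frac{\epsilon}{4t^2}.$$

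These probabilities sum to less than $\epsilon/2$.

Finally, in both cases $A_t\le A_T$ for $t\le T$, and every $\gamma_s$ is at most $A_T$. Thus each level $1\le t\le T-1$ has at most $1+4A_t/\gamma_{t-1}\le5A_T/\gamma_{t-1}$ unfrozen nodes, and the root contributes $1\le5A_T/\gamma_{T-1}$. $\square$

If every $\gamma_t$ equals $\gamma$, then case (a) with $T=\lceil6\ln(2/\epsilon)/\gamma^2\rceil$ achieves error at most $\epsilon$ using $O(\ln^2(2/\epsilon)/\gamma^3)$ calls.

## 5 Extensions

### 5.1 Average advantage in place of minimum advantage

The sub-martingale argument needs a favorable drift at every node. Our proof needs it only on average. Define

$$\bar\gamma_t=\frac{\mathbf E[W_t\,yH_t]}{\mathbf E[W_t]}.$$

This number is at most $1$, and it is determined once the hypotheses at level $t$ have been trained. By (2), it is at least their minimum two-sided advantage.

**Corollary 4** *Suppose that each stage branches with $\bar\gamma_t$ in place of $\gamma_t$, and that each $\bar\gamma_t$ is positive. Then Theorem 2 holds with $\bar\gamma_t$ in place of $\gamma_t$, even if some nodes have negative advantage.*

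**Proof:** Both (3) and (5) hold with $\bar\gamma_t$ in place of $\gamma_t$. By (3),

$$\mathbf E[W_tu]=\tfrac13\bar\gamma_t\,\mathbf E[W_t\,yH_t]=\tfrac13\bar\gamma_t^2\,\mathbf E[W_t].$$

Multiplying (5) by $W_t$ and taking expectations gives $\mathbf E[W_{t+1}]\le(1-\bar\gamma_t^2/6)\,\mathbf E[W_t]$. The rest of the proof is unchanged. $\square$

### 5.2 Standard weak learners and noise

The reduction of [LS05, LS08] from standard to two-sided weak learning can be written as one formula. Call the weak learner on the distribution that gives the two classes equal weight. Suppose it returns $g:X\to[-1,1]$ with correlation $(m_+-m_-)/2\ge\gamma>0$, where $m_\pm=\mathbf E[g(x)\mid y=\pm1]$. Put $m=(m_++m_-)/2$. Then $(g-m)/(1+|m|)$ takes values in $[-1,1]$, and its means on the two classes are

$$\pm\frac{m_+-m_-}{2(1+|m|)}.$$

It therefore has two-sided advantage $\gamma/2$, and Theorems 2 and 3 apply.

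The program analyzed in Theorem 2 is exactly that of [LS08], and the weights $W_t$ appear only in its analysis. The treatment of random classification noise in [KS05, LS05, LS08] is thus unaffected, and we do not reprove it. We make no claim about noise for the variant in Corollary 4.

## References

[Azu67] K. Azuma. Weighted sums of certain dependent random variables. *Tohoku Math. J.*, 19(3):357–367, 1967.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1):119–139, 1997.

[Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14(3):502–525, 1982.

[Hay05] T. P. Hayes. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.

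[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.

[KS05] A. Kalai and R. Servedio. Boosting in the presence of noise. *JCSS*, 71(3):266–290, 2005.

[LS05] P. Long and R. Servedio. Martingale boosting. In *COLT*, pages 79–94, 2005.

[LS08] P. Long and R. Servedio. Adaptive martingale boosting. In *NIPS*, pages 977–984, 2008.

[MM02] Y. Mansour and D. McAllester. Boosting using branching programs. *JCSS*, 64(1):103–112, 2002.

[MNW22] Y. Mansour, R. Nock, and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[Sch01] R. Schapire. Drifting games. *Machine Learning*, 43(3):265–291, 2001.

[SS99] R. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.
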